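\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Equilibrium Capture in Generalized Cops and Robbers:\\Capture Time and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Kehagias' \emph{Generalized Cops and Robbers} game, $N$ players start from given vertices of an undirected graph, each $P_i$ chases $P_{i+1}$, and the first capture ends the game. We ask how long $P_1$ may need in order to capture in a \emph{subgame perfect equilibrium} (SPE) in deterministic strategies, and how hard it is to tell whether he can. On a graph with $n$ vertices, if $P_1$ captures in some SPE, then in some SPE he does so within $Nn^N$ turns. For every fixed $N\geq3$ the order $n^N$ is attained, even from positions where $P_1$ would capture within $N+3$ moves if $P_3,\dots,P_N$ were absent. When the graph and $N$ are part of the input, deciding whether $P_1$ captures in some SPE is EXPTIME-complete. For three players, the cubic lower bound also holds for Nash equilibria in which $P_1$ captures, and for the zero-sum game of $P_2$ against the other two.
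\end{abstract}

\section{Introduction}\label{sec:intro}

We study the duration and the computational complexity of equilibrium play in \emph{Generalized Cops and Robbers} (GCR). This multi-player extension of \emph{Cops and Robbers} (CR) \cite{NW,Q} is due to Kehagias \cite{K}.

The players $P_1,\dots,P_N$ occupy given vertices of an undirected graph and move one at a time, in cyclic order. Each $P_i$ with $i<N$ is the \emph{pursuer} of $P_{i+1}$, who is his \emph{prey}. The first capture ends the game. It rewards the captor and penalizes the captured player, by an amount which decreases with time, and leaves everybody else with zero.

Only $P_1$ can ever capture $P_2$, and a single cop is fast: on a cop-win graph with $n\geq7$ vertices he needs at most $n-4$ rounds \cite{BGHK,G}. Moreover, nobody can capture or obstruct $P_1$. The players $P_3,\dots,P_N$ matter to him only because a capture further down the chain may end the game before he has finished. \emph{By how much can the rest of the chain slow him down?}

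We pose this question for \emph{subgame perfect equilibria} (SPE) in deterministic strategies. The answer is that every player in the chain, however remote, can cost $P_1$ another factor of order $n$. More precisely, we prove the following.

\begin{enumerate}
\item If a given player captures in some SPE, then in some SPE he does so within $Nn^N$ turns (Theorem \ref{thm:fix}).

\item For every fixed $N\geq3$, the fastest SPE in which $P_1$ captures lasts $\Theta(n^N)$ turns in the worst case (Theorem \ref{thm:time}). In our examples $P_1$ would need at most $N+3$ moves if he were alone with $P_2$.

\item For $N=3$, the bound $\Omega(n^3)$ holds for every Nash equilibrium (NE) in which $P_1$ captures, and for the auxiliary zero-sum game $\widetilde\Gamma_3^2$ of \cite{K} (Theorem \ref{thm:three}). For fixed $N\geq4$ the larger exponent in our examples is due to subgame perfection: the same games have a NE in which $P_1$ captures within $O(n^3)$ turns (Theorem \ref{thm:nash}).

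\item Given the graph, $N$ and the initial state, it is EXPTIME-complete to decide whether $P_1$ captures in some SPE (Theorem \ref{thm:exp}).
\end{enumerate}

\noindent The lower bounds use graphs of diameter two and cop number two. They say nothing about the length of equilibria in which $P_1$ does not capture.

The closest earlier work is \cite{K}, which deals with the existence of NE and with the connection between capture and cop number. Similar questions for selfish cops are treated in \cite{KK}. We know of no earlier lower bounds on capture time or complexity for GCR.

Much more is known about two-player pursuit. With a fixed number $k\geq2$ of cops, the worst-case capture time is $\Theta(n^{k+1})$, as shown by Brandt, Emek, Uitto and Wattenhofer \cite{BEUW} and by Kinnersley \cite{Kin2}. When $k$ is part of the input, CR is EXPTIME-complete \cite{GR,Kin1}. These constructions need several cops who chase the same robber, so they do not apply to GCR, where no player has more than one pursuer. We do borrow three devices: escape routes which a pursuer must keep guarded, as in \cite{Kin2}; phases modulo $3$ which give a direction to undirected edges, also as in \cite{Kin2}; and colored cycles of coprime lengths, as in the pebble games of Berkholz and Verbitsky \cite{BV}. The new ingredient is a way for $P_2$ to check the position of a distant player, by sending a wave of forced moves down the chain.

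Our upper bounds adapt the method of computing SPE outcomes by iterated elimination \cite{BBGRB,BLPR,F}. In particular, \cite{BBGRB} settles the complexity of SPE in quantitative reachability games on explicitly given state graphs. In GCR the state graph is exponentially large, and the players also have outcomes to avoid.

The plan of the paper is the following. Section \ref{sec:prel} contains the definitions. In Section \ref{sec:spe} we characterize the SPE outcomes and obtain the upper bounds. In Section \ref{sec:refuge} we describe graphs on which deviations by $P_3,\dots,P_N$ can be deterred. Section \ref{sec:sim} contains the main construction, which we apply to capture time in Section \ref{sec:time} and to complexity in Section \ref{sec:exp}. Section \ref{sec:concl} lists open problems.

\section{Preliminaries}\label{sec:prel}

Graphs are finite, simple and undirected, and $N[x]$ is the closed neighborhood of the vertex $x$. We use the same symbol for a graph and its vertex set. The game $\Gamma_N(G|s_0)$ of \cite{K} has the following elements.

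\begin{enumerate}
\item A \emph{state} is a tuple $s=(x^1,\dots,x^N,p)$, where $x^i$ is the vertex of $P_i$ and $P_p$ has the move. He moves to a vertex of $N[x^p]$, and the move passes to the next player in cyclic order.

\item $S$ is the set of states with $x^i\neq x^{i+1}$ for all $i<N$, and $S^i$ is the set of states of $S$ in which $P_i$ has the move. The game starts at $s_0\in S$. It ends at the first turn $T$ at which it leaves $S$; this is the \emph{capture time}.

\item If the game ends with $x^i=x^{i+1}$, then $P_i$ receives $\gamma^T$, $P_{i+1}$ receives $-\gamma^T$, and the others receive $0$. Here $\gamma\in(0,1)$ is arbitrary. Infinite play gives everybody $0$. A player who steps on a vertex holding both his pursuer and his prey counts as captured, and not as a captor. (The payoff of his prey in this event will be immaterial.)

\item Strategies are deterministic and may depend on the whole history. A profile is a NE if no player gains by changing his own strategy. It is an SPE if it induces a NE after every finite history.
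\end{enumerate}

The game has perfect information, finitely many moves at each turn and discounted payoffs. Hence it has an SPE in deterministic strategies \cite{FL}. Also, a profile is an SPE iff after no history can the mover gain by changing only his next move \cite[Theorem 4.2]{FT}.

A move onto one's own pursuer is \emph{suicidal}. It is strictly worse for the mover than staying in place, whatever happens afterwards. So it never occurs in an SPE and is never a profitable deviation. We therefore delete suicidal moves from the game, except in Theorems \ref{thm:three} and \ref{thm:nash}, which concern NE. The \emph{successors} of a state are the results of the remaining moves.

Thus, at his turn, $P_i$ \emph{can capture} iff $P_{i+1}$ is adjacent to him and does not share a vertex with $P_{i-1}$. If $x^{i-1}=x^{i+1}$, we say that $P_{i-1}$ \emph{shields} $P_{i+1}$; this effect is already used in \cite[Theorem 5.13]{K}. An immediate capture is strictly better than any other move. Hence in an SPE, after every history, a player who can capture does so.

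The \emph{outcome} of a play is $j$ if $P_j$ captures, and $0$ if nobody does. Let $C_j$ be the set of states produced by a capturing move of $P_j$, and let $\overline S=S\cup C_1\cup\dots\cup C_{N-1}$. We regard a state of $C_j$ as having one SPE, with outcome $j$ and capture time $0$.

\begin{definition}
For $0\leq j\leq N-1$, $W_j$ is the set of states of $\overline S$ from which some SPE has outcome $j$. For $j\geq1$, $T_j(G|s)$ is the least capture time of such an SPE from $s$, and it is $\infty$ if $s\notin W_j$.
\end{definition}

\noindent The sets $W_0,\dots,W_{N-1}$ cover $\overline S$, and they may overlap.

\section{Outcomes of Subgame Perfect Equilibria}\label{sec:spe}

Let $X=(X_0,\dots,X_{N-1})$ be a tuple of subsets of $\overline S$, and write $X_{-i}=\bigcup_{k\neq i}X_k$. A state $s\in S^i$ is \emph{$X$-quiet} if all its successors lie in $X_{-i}$. For $X=W=(W_0,\dots,W_{N-1})$, this says that every move of $P_i$ can be answered by an SPE in which he does not capture.

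We define a tuple $\Phi(X)$. The set $\Phi_0(X)$ consists of the states which begin an infinite play of $X$-quiet states. For $j\geq1$ we put $\Phi_j(X)=\bigcup_{r\geq0}\Phi_j^r(X)$. Here $\Phi_j^0(X)=C_j$, and $\Phi_j^{r+1}(X)$ is obtained from $\Phi_j^r(X)$ by adding every $s\in S^i$ for which one of the following holds.

\begin{enumerate}
\item $i=j$, and some successor of $s$ is in $\Phi_j^r(X)$.
\item $i=j+1$, and all successors of $s$ are in $\Phi_j^r(X)$.
\item $i\notin\{j,j+1\}$, $s$ is $X$-quiet, and some successor of $s$ is in $\Phi_j^r(X)$.
\end{enumerate}

\noindent The map $\Phi$ is monotone with respect to componentwise inclusion.

\begin{theorem}\label{thm:fix}
For every $N\geq2$ and every graph $G$ with $n$ vertices the following hold.
\begin{enumerate}
\item $W$ is the greatest fixed point of $\Phi$. For $j\geq1$ and $s\in W_j$, $T_j(G|s)$ is the least $r$ such that $s\in\Phi_j^r(W)$.
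\item Every finite $T_j(G|s)$ is at most $Nn^N$.
\item All the $W_j$ and $T_j(G|s)$ can be computed in time polynomial in $Nn^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $W\subseteq\Phi(W)$. Suppose that an SPE from $s\in S^i$ gives $P_i$ payoff $0$. At each successor of $s$ it induces an SPE in which $P_i$ does not capture, since otherwise he would move there. So $s$ is $W$-quiet. Applied along an infinite equilibrium play, this gives $W_0\subseteq\Phi_0(W)$.

Now suppose that an SPE from $s$ has outcome $j\geq1$ and capture time $T$. We show that $s\in\Phi_j^T(W)$ by induction on $T$, the case $T=0$ being trivial. Let $s\in S^i$. By induction, the next state of the equilibrium play lies in $\Phi_j^{T-1}(W)$. This settles the case $i=j$. It also settles the case $i\notin\{j,j+1\}$, because then $s$ is $W$-quiet. If $i=j+1$, no move gives $P_i$ more than $-\gamma^T$. So at every successor the induced SPE has outcome $j$ and capture time at most $T-1$, and all successors lie in $\Phi_j^{T-1}(W)$.

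Let $X$ be the greatest fixed point of $\Phi$. By monotonicity $W\subseteq X$, so the sets $X_k$ cover $\overline S$. For $k\geq1$ and $s\in X_k$, let $\rho_k(s)$ be the least $r$ with $s\in\Phi_k^r(X)$. If $s\in X_k\cap S^i$, then $\rho_k(s)-1$ is the largest value of $\rho_k$ on the successors of $s$ when $i=k+1$. For other $i$ it is the smallest value of $\rho_k$ on the successors which lie in $X_k$.

Given $j$ and $s_0\in X_j$, we construct an SPE from $s_0$. We give every history a \emph{mode} $k$ such that its last state $s$ lies in $X_k$; the initial mode is $j$. In mode $0$ the mover goes to a successor in $X_0$. In mode $k\geq1$ he goes to a successor $s'\in X_k$ with $\rho_k(s')=\rho_k(s)-1$. These moves preserve the mode. So the play from a history of mode $k$ has outcome $k$, and it lasts $\rho_k(s)$ further turns if $k\geq1$. If the mover $P_i$ deviates to $s'$, the mode is updated as follows.

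\begin{enumerate}
\item If $k\geq1$ and $i=k+1$, then $s'\in X_k$ and the mode is kept. The deviator is captured no later than before.
\item If $i=k$ and $s'\in X_k$, the mode is kept. The deviator captures no earlier than before.
\item If $i=k$ and $s'\notin X_k$, we take any mode $k'$ with $s'\in X_{k'}$. The deviator no longer captures.
\item In the remaining cases $P_i$ had payoff $0$ and $s$ is $X$-quiet. We take a mode $k'\neq i$ with $s'\in X_{k'}$. The deviator receives at most $0$.
\end{enumerate}

\noindent No single deviation is profitable, so the profile is an SPE. Hence $X=W$ and $T_j(G|s_0)\leq\rho_j(s_0)$ for $j\geq1$. The reverse inequality was proved above, and Part 1 follows.

The sets $\Phi_j^r(W)$ gain at least one state of $S$ at each stage until they stabilize, and $|S|\leq Nn^N$. This gives Part 2. For Part 3 we iterate $\Phi$ from $(\overline S,\dots,\overline S)$. The greatest fixed point is reached within $N|\overline S|$ iterations, and each iteration takes time polynomial in $Nn^N$.
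\end{proof}

\begin{corollary}\label{cor:crit}
Suppose that the players other than $P_2$ have strategies with the following property. Whatever $P_2$ does, the play from $s_0$ has outcome $1$, and all its states in $S^3\cup\dots\cup S^N$ are $W$-quiet. Then $s_0\in W_1$.
\end{corollary}

\begin{proof}
Consider a state of $S$ outside $W_1=\Phi_1(W)$. If $P_2$ has the move, some successor is outside $W_1$. If $P_1$ has the move, or if $P_i$ with $i\geq3$ has the move and the state is $W$-quiet, then all successors are outside $W_1$. So if $s_0\notin W_1$, then $P_2$ can keep the play outside $W_1\supseteq C_1$, contrary to the assumption.
\end{proof}

\section{Graphs with a Refuge}\label{sec:refuge}

To use Corollary \ref{cor:crit} we must be able to recognize quiet states. This is easy on the following graphs.

\begin{definition}
A \emph{refuge} of $G$ is a vertex set $\Omega$ which induces a complete multipartite graph, with parts of size at least two, such that:
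\begin{enumerate}
\item for every vertex $v$ of $G$, some part contains no neighbor of $v$;
\item one part, called the \emph{top}, consists of two vertices, each adjacent to all vertices of $G$ outside this part.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:safe}
Let $\Omega$ be a refuge, $s\in S$ and $i\geq2$. Suppose that $x^i\in\Omega$, and that $P_i$ either has the move or is not adjacent to $P_{i-1}$. Then $P_i$ can end every move in $\Omega\setminus N[x^{i-1}]$. In particular, he is not captured in any SPE from $s$.
\end{lemma}

\begin{proof}
At each of his turns, $P_i$ chooses a part which contains no neighbor of $x^{i-1}$. If he is in this part, he stays. Otherwise he moves to one of its vertices other than $x^{i-1}$. This guarantees him a payoff of at least $0$.
\end{proof}

\begin{lemma}\label{lem:quiet}
Let $G$ have a refuge, and let $s\in S^i$ with $i\geq3$. Suppose that $P_i$ cannot capture, and that none of $P_1,P_3,P_4,\dots,P_N$ is in the top. Then $s$ is $W$-quiet.
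\end{lemma}

\begin{proof}
Since $W_{-N}=\overline S$, we may assume $i<N$. A state of $S^k$ belongs to $W_{-i}$ in each of the following situations.
\begin{enumerate}
\item[(A)] All its successors lie in $W_{-i}$.
\item[(B)] $k\neq i$, and some successor has an SPE in which $P_i$ does not capture and $P_k$ is not captured.
\end{enumerate}
To see this, fix an SPE at every successor, using those provided by the hypothesis, and let $P_k$ move to a successor which is best for him. In (B) we let him choose the named successor unless another one is strictly better, in which case he is the captor.

Let $s'$ be a successor of $s$. Then $s'\in S^{i+1}$, and we must show that $s'\in W_{-i}$. If $P_2$ is in the top, then he is adjacent to $P_1$. In that case every SPE from $s'$ ends at the latest at the next turn of $P_1$, before $P_i$ moves again.

So assume that $P_2$ is not in the top. Write the top as $\{\omega,\omega'\}$, where $\omega$ is not the vertex of $P_i$ in $s'$. Consider the following continuation. First $P_{i+1}$ moves to $\omega$. Then $P_{i+2},\dots,P_N$ make arbitrary moves. If the game has not ended, then for $k=1,\dots,i-1$ the player $P_k$ moves to $\omega$ when $i-k$ is odd, and to $\omega'$ when $i-k$ is even. None of these last $i-1$ moves is suicidal or capturing. We show, going backwards, that all states of this continuation lie in $W_{-i}$.

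In the last state $P_{i-1}$ shields $P_{i+1}$ at $\omega$, so $P_i$ cannot capture. After any move of $P_i$, Lemma \ref{lem:safe} applies to $P_{i+1}$. Hence this state is in $W_{-i}$ by (A).

After his move to the top, $P_k$ ($k<i$) is not captured in any SPE. This is trivial for $k=1$ and follows from Lemma \ref{lem:safe} for $k\geq2$. So (B) takes us back over the moves of $P_{i-1},\dots,P_1$.

The moves of $P_{i+2},\dots,P_N$ were arbitrary, and a capture by one of $P_{i+1},\dots,P_{N-1}$ produces a state of $W_{-i}$. So (A) takes us back to the state just after the move of $P_{i+1}$. Finally, an SPE in which $P_i$ does not capture is one in which $P_{i+1}$ is not captured. Hence $s'\in W_{-i}$ by (B).
\end{proof}

\section{Simulating a Token Game}\label{sec:sim}

We now show that GCR can simulate the following two-player game.

\begin{definition}
A \emph{token game} $\Lambda$ with $N\geq3$ tokens consists of disjoint graphs $L_1,\dots,L_N$, relations
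\[
R\subseteq L_2\times L_3,\qquad R_m\subseteq L_1\times L_m\quad(2\leq m\leq N),
\]
and a consistent initial configuration. A \emph{configuration} is a tuple $(z^1,\dots,z^N)$, where $z^k\in L_k$ is the position of token $k$. It is \emph{consistent} if $(z^1,z^m)\in R_m$ for all $m\geq2$. The players are the \emph{Evader} and the \emph{Team}, and each \emph{step} has two parts.
\begin{enumerate}
\item The Evader moves token $2$, within its closed neighborhood, so that $(z^2,z^3)\in R$. If he cannot, the Team wins.
\item The Team moves all other tokens, each within its closed neighborhood, so that the configuration is consistent. If it cannot, the Evader wins.
\end{enumerate}
The least $r$ such that the Team can force a win by step $r$ is denoted by $\tau(\Lambda)$. If there is no such $r$, then $\tau(\Lambda)=\infty$.
\end{definition}

An Evader move is \emph{optimal} if it maximizes the number of further steps which the Team needs. An Evader who makes optimal moves does not lose before step $\tau(\Lambda)$.

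\begin{theorem}\label{thm:sim}
From a token game $\Lambda$ with $N\geq3$ tokens one can construct, in polynomial time, a graph $G$ with $O(N^2|L_1|+\sum_k|L_k|)$ vertices and an $N$-player state $s_0$ with the following properties.
\begin{enumerate}
\item $G$ has diameter two and cop number two. If $P_3,\dots,P_N$ are removed, then $P_1$ can force capture from $s_0$ within $N+3$ of his moves.
\item If $\tau(\Lambda)<\infty$, then $T_1(G|s_0)<\infty$.
\item $T_1(G|s_0)\geq N\tau(\Lambda)$.
\end{enumerate}
\end{theorem}

\subsection{The Construction}

The idea is that $P_k$ moves token $k$ on $L_k$, while each player guards the ways out of the next player's graph. Player $P_2$ can \emph{test} the constraint $R_m$ by moving to a vertex $\theta_2$. This drives $P_3$ to a vertex $\theta_3$, which drives $P_4$ to $\theta_4$, and so on. When the wave reaches $P_m$, he can get away only if he satisfies the constraint. If he cannot, the game ends without harm to $P_2$. If he can, $P_2$ is run down along a dead-end path. This path is long enough that shielding cannot postpone the end of a failed test until $P_2$ is caught. In turn, if $P_2$ violates $R$, then $P_3$ can reach a vertex $h_z$. From there he survives a test which otherwise always fails, and which $P_1$ can force by moving to a vertex $d$.

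Formally, let $d$ be a new vertex. A \emph{test} is a pair $\theta=(x,m)$ with $x\in L_1$ and $3\leq m\leq N$, or the pair $(d,3)$. Its \emph{pass set} is
\[
A_{(x,m)}=\{z\in L_m:(x,z)\in R_m\},\qquad A_{(d,3)}=\emptyset .
\]
The vertices of $G$ are the following.
\begin{enumerate}
\item The vertices of $L_1,\dots,L_N$.
\item Vertices $d,g,u_0,u_1,\dots,u_{N+1}$, and a vertex $h_z$ for each $z\in L_3$.
\item Vertices $\theta_2,\dots,\theta_m$ for each test $\theta=(x,m)$.
\item Sets $\Omega_1,\dots,\Omega_{N+1}$, with union $\Omega$. Each has two vertices, except $\Omega_2$. The set $\Omega_2$ consists of two \emph{exits} for each of the following sets, which we call \emph{posts}:
\begin{align*}
B_y&=\{y,d\}\cup\{x\in L_1:(x,y)\in R_2\}&&(y\in L_2),\\
B_\theta&=\{\theta_2,u_0\}&&(\theta\text{ a test}),\\
B_u&=\{u_1,\dots,u_{N+1}\}.
\end{align*}
\end{enumerate}
For $j\geq3$, the vertices $\theta_j$ and the vertices of $\Omega_j$ are called \emph{hubs} and have \emph{level} $j$. For $k\geq3$, the vertices of $L_k$ have level $k-1$. All other vertices have level $2$. We write $\ell(v)$ for the level of $v$.

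The edges of $G$ are exactly the following.
\begin{enumerate}
\item[(E1)] The edges of $L_1,\dots,L_N$ and of the path $u_0u_1\dots u_{N+1}$.
\item[(E2)] $d$ and $u_0$ are joined to each other and to $L_1\cup L_2$.
\item[(E3)] $h_z$ is joined to $z$, to $L_1\cup\{d,u_0\}$, and to every $y\in L_2$ with $(y,z)\in R$.
\item[(E4)] For $\theta=(x,m)$, the vertex $\theta_2$ is joined to $(L_1\cup\{d\})\setminus\{x\}$, to $L_2\cup L_3\cup\{u_0,u_1,u_2\}$, to all $h_z$, and to $\theta'_2$ for every test $\theta'\neq\theta$.
\item[(E5)] $g$ is joined to $L_1\cup L_2\cup L_3\cup\{d\}$ and to all $u_k$, $h_z$ and $\theta_2$.
\item[(E6)] The exits of a post $B$ are joined to $B\cup\Omega_1$.
\item[(E7)] A hub is joined to every other vertex outside $L_3\cup\dots\cup L_N$, with two exceptions. Consecutive vertices $\theta_j,\theta_{j+1}$ ($j\geq2$) of one test are not adjacent. For $j\geq3$, no vertex of $\Omega_j$ is adjacent to a hub of level $j$.
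\item[(E8)] A hub of level $j$ is joined to $L_k$ for $3\leq k\leq j-1$. In addition, for $\theta=(x,m)$, each $\theta_j$ with $3\leq j<m$ is joined to $L_j\cup L_{j+1}$, and $\theta_m$ is joined to $A_\theta$.
\end{enumerate}
The initial state is $s_0=(z^1,\dots,z^N,2)$, where $(z^1,\dots,z^N)$ is the initial configuration. There are $(N-2)|L_1|+1$ tests, so $G$ has the stated size.

The set $\Omega$ is a refuge, with parts $\Omega_1,\dots,\Omega_{N+1}$ and top $\Omega_{N+1}$. Indeed, a hub of level $j$ has no neighbor in $\Omega_j$, an exit has none in $\Omega_2$, and any other vertex has none in $\Omega_1$. Note also that each $L_k$ is an induced subgraph of $G$, and that no edge joins two different graphs $L_k$.

A prey at $w$ whose pursuer is at $v$ avoids being adjacent to him exactly by moving to $N[w]\setminus N[v]$. The next lemma lists the sets of this form which we need.

\begin{lemma}\label{lem:nbhd}
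The graph $G$ has the following properties.
\begin{enumerate}
\item[(a)] Let $y\in L_2$ and $x\in B_y\setminus\{y\}$. Then $N[y]\setminus N[x]$ consists of the vertices $\theta_2$ of the tests $\theta=(x,m)$ and, if $x\neq d$, of $N[y]\cap L_2$.
\item[(b)] $N[\theta_2]\setminus N[u_0]=L_3\cup\{u_2\}$ for every test $\theta$.
\item[(c)] $N[u_k]\setminus N[u_{k-1}]$ is $\{u_{k+1}\}$ for $2\leq k\leq N$, and is empty for $k=N+1$.
\item[(d)] $N[w]\subseteq N[g]$ for every $w\in L_3$.
\item[(e)] Let $v\in L_{k-1}$ and $w\in L_k$, where either $k\geq4$, or $k=3$ and $(v,w)\in R$. Then $N[w]\setminus N[v]\subseteq L_k$.
\item[(f)] Let $\theta=(x,m)$, $3\leq k\leq m$ and $w\in L_k$. Then $N[w]\setminus N[\theta_{k-1}]$ is empty if $k=m$ and $w\notin A_\theta$, and is $\{\theta_k\}$ otherwise.
\item[(g)] If $w$ lies in a post $B$ and $v\notin B\cup\Omega_1$, then $N[w]\setminus N[v]$ meets $\Omega$.
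\item[(h)] A hub of level $j$ is adjacent to every vertex of level at most $j-2$. If $w\in L_k$ with $k\geq4$, then every vertex of $N[w]$ has level at least $k-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ consist of $g$, all $h_z$, all $\theta_2$ and all hubs.

For (a), the set $N[y]\setminus L_2$ consists of $d$, $u_0$, the exits of $B_y$, and a subset of $U$ which includes all $\theta_2$. All of these lie in $N[x]$, except the $\theta_2$ with $\theta=(x,m)$. Moreover, $x$ is adjacent to all of $L_2$ if $x=d$, and to none of $L_2$ otherwise.

For (b), $N[\theta_2]$ is contained in the union of $L_1\cup L_2\cup L_3$, $\{d,u_0,u_1,u_2\}$, $U$ and the exits of $B_\theta$. Of these vertices, $N[u_0]$ misses exactly $L_3$ and $u_2$.

For (c), the neighbors of $u_k$ off the path are $g$, the hubs, the exits of $B_u$ and, if $k=2$, the vertices $\theta_2$. All of them are adjacent to $u_{k-1}$.

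Now let $w\in L_3$. Then $N[w]\subseteq L_3\cup U$, and $h_w$ is the only $h_z$ in $N[w]$. The set $N[g]$ contains $L_3\cup U$. A vertex $v\in L_2$ is adjacent to all of $U$, except the $h_z$ with $(v,z)\notin R$. The set $N[\theta_2]$ contains all of $L_3\cup U$ except $\theta_3$. Together with (E8), this gives (d), and also (e) and (f) for $k=3$.

Next let $w\in L_k$ with $k\geq4$. A vertex of $N[w]\setminus L_k$ is either a hub of level at least $k$, or the vertex $\theta'_{k-1}$ of a test $\theta'=(x',m')$ with $m'\geq k$. All of these are adjacent to all of $L_{k-1}$. By (E7), the only one which can lie outside $N[\theta_{k-1}]$ is $\theta_k$. Together with (E8), this gives (e) and (f) for $k\geq4$, and the second part of (h). The first part of (h) is immediate from (E7) and (E8).

For (g), if $v$ is a hub of level $j$, take a vertex of $\Omega_j\setminus\{v\}$. Otherwise take an exit of $B$ other than $v$.
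\end{proof}

\subsection{From the Token Game to an Equilibrium}

\begin{lemma}\label{lem:yes}
If $\tau(\Lambda)<\infty$, then $s_0\in W_1$.
\end{lemma}

\begin{proof}
We give strategies for the players other than $P_2$ which satisfy Corollary \ref{cor:crit}. A player for whom no move is specified stays in place. If $P_2$ ever ends a move adjacent to $P_1$, then $P_3,\dots,P_N$ stay and $P_1$ captures. So we need only consider moves of $P_2$ to $N[x^2]\setminus N[x^1]$.

\medskip\noindent\textbf{Stage 1.} Here $P_2$ has the move, and the positions form a consistent configuration from which the Team wins. In particular $x^1\in B_{x^2}$. By Lemma \ref{lem:nbhd}(a) there are three cases.
\begin{enumerate}
\item[1a.] $P_2$ moves to $y\in L_2$ with $(y,x^3)\in R$. Then $P_3,\dots,P_N$ and $P_1$ carry out the reply prescribed by a winning strategy of the Team, and Stage 1 continues. This can happen only finitely often.
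\item[1b.] $P_2$ moves to $y\in L_2$ with $(y,z)\notin R$, where $z=x^3$. Then $P_3$ moves to $h_z$ and $P_1$ moves to $d$. By (a), $P_2$ must next move to $\theta_2$, where $\theta=(d,3)$. Then $P_3$ moves to $\theta_3$.
\item[1c.] $P_2$ moves to $\theta_2$, where $\theta=(x^1,m)$. Then $P_i$ moves to $\theta_i$ for $i=3,\dots,m$. This is possible by (f), since the configuration is consistent.
\end{enumerate}

\noindent\textbf{Stage 2.} After Case 1b or 1c, the players $P_2,\dots,P_m$ occupy $\theta_2,\dots,\theta_m$. Now $P_1$ moves to $u_0$. By (b) there are two cases.
\begin{enumerate}
\item[2a.] $P_2$ moves to $u_2$. Then each of $P_3,\dots,P_m$ returns to the vertex from which he came. Player $P_1$ advances along $u_1,u_2,\dots$, and by (c) he captures $P_2$.
\item[2b.] $P_2$ moves into $L_3$. Then $P_3$ moves to $g$, each of $P_4,\dots,P_m$ returns to the vertex from which he came, and $P_1$ moves to $g$. Now $P_3$ is shielded, and by (d) $P_1$ captures at his next turn.
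\end{enumerate}

We check that nobody else can ever capture. Leave aside Case 2b and the last round before the capture. Then, initially and after every move of $P_3$, the pair $(x^2,x^3)$ is of one of the following types: a pair in $L_2\times L_3$; a pair $(y,h_z)$ with $(y,z)\notin R$; the pair $(\theta_2,\theta_3)$; or $u_k$ with $k\geq2$, together with a vertex of $L_3$ or some $h_z$. None of these pairs is adjacent. In Case 2b $P_3$ is shielded, and after the last round $P_2$ has no further turn. So $P_2$ can never capture.

For $i\geq3$, initially and after every move of $P_{i+1}$, either $(x^i,x^{i+1})=(\theta_i,\theta_{i+1})$ or $x^{i+1}\in L_{i+1}$. In the second case $x^i$ lies in $L_i$, or it is the last vertex $\theta_i$ of a test with $m=i$, or $i=3$ and it is $g$ or some $h_z$. Again none of these pairs is adjacent, so $P_i$ can never capture.

Thus the outcome is $1$. None of $P_1,P_3,\dots,P_N$ ever enters the top before the game ends. So, by Lemma \ref{lem:quiet}, all states of the play in $S^3\cup\dots\cup S^N$ are $W$-quiet.
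\end{proof}

\subsection{From an Equilibrium to the Token Game}

We define a strategy $\widehat\sigma^2$ for $P_2$. At each turn he follows the first applicable rule, and he stays in place if none applies.
\begin{enumerate}
\item If he can capture, he does.
\item If he can end his move in $\Omega\setminus N[x^1]$, he does.
\item If $(x^1,\dots,x^N)$ is a consistent configuration in which the Evader has a move, he makes an optimal Evader move.
\item If $x^2\in L_2$ and $x^1\in L_1\cup\{d\}$, he moves to $\theta_2$ for a test $\theta=(x^1,m)$. If possible, he chooses it so that $x^m\notin A_\theta$.
\item From a vertex $\theta_2$ he moves to $u_2$. From $u_k$ with $2\leq k\leq N$ he moves to $u_{k+1}$.
\end{enumerate}

\begin{lemma}\label{lem:no}
Consider a play from $s_0$ in which $P_2$ uses $\widehat\sigma^2$ and each of $P_3,\dots,P_{N-1}$ captures whenever he can. If $P_2$ is captured at time $T$, then $T\geq N\tau(\Lambda)$. This holds whether or not suicidal moves are allowed.
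\end{lemma}

\begin{proof}
Divide the play into \emph{rounds}, each consisting of moves by $P_1,\dots,P_N$; in round $1$ the move of $P_1$ is omitted. Let $x_t^i$ be the vertex of $P_i$ after round $t$, and let $x_0^i$ be his initial vertex. For $t\geq2$, the move of $P_1$ in round $t$ is turn $N(t-1)$.

\medskip\noindent\textbf{I. The moves of $P_1$ and $P_2$.} Since $P_2$ is captured, he never uses Rule 1. By Lemma \ref{lem:safe}, he never uses Rule 2 either. No vertex of a post is adjacent to $\Omega_1$. So Lemma \ref{lem:nbhd}(g) shows that whenever $P_1$ moves from a vertex of some post while $P_2$ is in a post $B$, he moves into $B$.

Initially $x^1\in L_1\cap B_{x^2}$. After a use of Rule 3, $P_2$ is at some $y\in L_2$ and is not adjacent to $x^1\in L_1$. So $P_1$ moves into $B_y\setminus\{y\}$, and Rule 3 or Rule 4 applies next. Therefore there is a round $r$ in which $P_2$ uses Rule 4, having used Rule 3 in all earlier rounds.

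The vertex $\theta_2$ to which he moves is not adjacent to $x_r^1$. Hence $P_1$ moves to $u_0$ in round $r+1$, and afterwards he remains in the induced path $B_u$. So for $1\leq k\leq N$ we have $x_{r+k}^2=u_{k+1}$ and $x_{r+k}^1\in\{u_0,\dots,u_{k-1}\}$. It follows that the first $r+N$ rounds are completed, and in particular $T\geq Nr$. During these rounds $P_1$ and $P_2$ stay at level $2$, and
\begin{equation}\label{eq:p1}
x_t^1\in L_1\cup\{d,u_0,\dots,u_{N+1}\}.
\end{equation}
It remains to show that $r\geq\tau(\Lambda)$.

\medskip\noindent\textbf{II. Shielding does not help.} Let $3\leq i\leq N$ and $1\leq t<r+N$. Player $P_{i-1}$ does not capture in round $t+1$, so he cannot. Hence
\begin{equation}\label{eq:shield}
x_t^i\in N[x_t^{i-1}]\quad\Longrightarrow\quad x_{t+1}^{i-2}=x_t^i .
\end{equation}
We claim that
\begin{equation}\label{eq:level}
\ell(x_t^i)\leq i\qquad\text{for }2\leq i\leq N\text{ and }0\leq t\leq r+N-i .
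\end{equation}
We use induction on $i$; the case $i=2$ was noted in Part I. Let $i\geq3$, and suppose that $t\leq r+N-i$ is the first time with $\ell(x_t^i)>i$. Then $t\geq1$, because $\ell(x_0^i)=i-1$. By Lemma \ref{lem:nbhd}(h), a move into $L_k$ with $k\geq4$ does not raise the level. So $x_t^i$ is a hub, of level at least $i+1$. By induction $\ell(x_t^{i-1})\leq i-1$, so (h) shows that $x_t^i$ is adjacent to $x_t^{i-1}$. Now (\ref{eq:shield}) gives $\ell(x_{t+1}^{i-2})>i$. This contradicts (\ref{eq:p1}) if $i=3$, and the induction hypothesis if $i\geq4$. So (\ref{eq:level}) holds.

We deduce that, for $3\leq i\leq N$ and $1\leq t\leq r$,
\begin{equation}\label{eq:dodge}
x_{t-1}^i\in L_i\quad\Longrightarrow\quad x_t^i\in N[x_{t-1}^i]\setminus N[x_t^{i-1}] .
\end{equation}
Indeed, otherwise (\ref{eq:shield}) gives $x_{t+1}^{i-2}\in N[x_{t-1}^i]$. For $i=3$ this contradicts (\ref{eq:p1}), since no vertex listed there lies in $L_3$ or is adjacent to it. For $i\geq4$ it gives $\ell(x_{t+1}^{i-2})\geq i-1$ by (h), which contradicts (\ref{eq:level}).

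\medskip\noindent\textbf{III. The simulated play.} For $1\leq t\leq r$ let
\[
Z_t=(x_t^1,x_{t-1}^2,x_{t-1}^3,\dots,x_{t-1}^N)
\]
be the tuple of positions which $P_2$ sees in round $t$. If $t<r$, he uses Rule 3. So $Z_t$ is a consistent configuration and $(x_t^2,x_{t-1}^3)\in R$. Applying (\ref{eq:dodge}) and Lemma \ref{lem:nbhd}(e) for $i=3,\dots,N$ in turn, we get $x_t^i\in L_i$. In particular $x_{r-1}^i\in L_i$ for all $i\geq3$, and this is also true if $r=1$.

Let $\theta=(x_r^1,m)$ be the test chosen in round $r$. Applying (\ref{eq:dodge}) and (f) for $i=3,\dots,m$ in turn, we get $x_r^i=\theta_i$ and $x_{r-1}^m\in A_\theta$. Since $A_{(d,3)}$ is empty, $x_r^1\in L_1$. By the choice made in Rule 4, we have $(x_r^1,x_{r-1}^k)\in R_k$ for every $k\geq3$. This also holds for $k=2$, because $x_r^1\in B_y$ for $y=x_{r-1}^2$. So $Z_r$ is a consistent configuration. As Rule 3 did not apply, the Evader has no move in it.

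Hence $Z_1,\dots,Z_r$ is a play of $\Lambda$ in which the Evader moves optimally and loses in step $r$. Therefore $r\geq\tau(\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
The top shows that $G$ has diameter two and that two cops suffice. By Lemma \ref{lem:safe}, one cop does not. Suppose that $P_1$ and $P_2$ are alone. By Lemma \ref{lem:nbhd}(a), $P_1$ forces $P_2$ to a vertex $\theta_2$ by moving to $d$, if $P_2$ is not at such a vertex already. He then moves to $u_0$, and continues either to $g$ or along $u_1,\dots,u_N$. By (b), (c) and (d), he captures on his $(N+3)$-rd move at the latest. This proves Part 1. Part 2 is Lemma \ref{lem:yes}.

For Part 3, take an SPE from $s_0$ with outcome $1$ and capture time $T$, and let $P_2$ deviate to $\widehat\sigma^2$. He does not gain, so he is captured at some time $T'\leq T$. The other players keep their SPE strategies, so they capture whenever they can. Lemma \ref{lem:no} gives $T\geq T'\geq N\tau(\Lambda)$.
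\end{proof}

\section{Capture Time}\label{sec:time}

Let $f_N(n)$ be the largest finite value of $T_1(G|s)$, over all graphs $G$ with at most $n$ vertices and all $N$-player states $s$.

\begin{theorem}\label{thm:time}
The following hold, and both lower bounds are attained by games which satisfy Part 1 of Theorem \ref{thm:sim}.
\begin{enumerate}
\item For every fixed $N\geq3$ we have $f_N(n)=\Theta(n^N)$.
\item For every $N\geq3$ there are a graph $G$ with $O(N^2\log N)$ vertices and an $N$-player state $s_0$ such that $N!\leq T_1(G|s_0)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:fix}. For the lower bounds, take pairwise coprime integers $p_1,\dots,p_N\geq2$, and put $M=p_1p_2\cdots p_N$ and $a_0=3\lfloor M/2\rfloor$. We define a token game $\Lambda$.

The graph $L_k$ consists of the cycle on $\mathbb Z_{3p_k}$ and one more vertex $\ast_k$. For $k\neq2$, the vertex $\ast_k$ is adjacent only to $0$. The vertex $\ast_2$ is adjacent to all vertices of its cycle except $0$. A cycle vertex $a$ has \emph{color} $a\bmod3$, and the vertices $\ast_k$ have a fourth color. We let $R_2=L_1\times L_2$, while $R$ and $R_3,\dots,R_N$ consist of the pairs of equal color. Token $k$ starts at $a_0\bmod 3p_k$.

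Say that the tokens \emph{show} the integer $a$ if each token $k$ is at $a\bmod 3p_k$. The closed neighborhood of a cycle vertex contains exactly one vertex of each of the first three colors. Suppose that the tokens show $a$ and the Team is to move. Its tokens must keep a common color, so it has the following options.
\begin{enumerate}
\item It shifts all its tokens by the same $\delta\in\{-1,0,1\}$. The Evader has exactly one reply, after which the tokens show $a+\delta$.
\item It moves each of its tokens to $\ast_k$, which is possible iff $3p_k$ divides $a$ for all $k\neq2$. If $3p_2$ also divides $a$, the Evader has no reply and loses. Otherwise the Evader can move to $\ast_2$ and stay there until the Team's tokens return to $0$. He can then return to the vertex from which he came, so that the tokens show $a$ again.
\end{enumerate}
So the Team can win by advancing to $a=3M$. Against the Evader just described, it cannot win before the tokens show a multiple of $3M$. This takes at least $a_0\geq M$ steps. Thus $M\leq\tau(\Lambda)<\infty$, and Theorem \ref{thm:sim} gives a graph with $O(N^2p_1+\sum_kp_k)$ vertices such that
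\[
NM\leq T_1(G|s_0)<\infty .
\]

For Part 1, take $p_k=k\,N!\,q+1$, where $q$ is a positive integer. A prime dividing both $p_k$ and $p_l$, with $k\neq l$, would divide $(k-l)N!\,q$ and hence $N!\,q$, which is impossible. So the $p_k$ are pairwise coprime. The graph has at most $c_Nq$ vertices, for a constant $c_N$, and $M\geq q^N$. Now take $q=\lfloor n/c_N\rfloor$.

For Part 2, let $p_k$ be the $k$-th prime. Then $p_1=2$, $p_N=O(N\log N)$ and $M\geq N!$.
\end{proof}

With three players, subgame perfection is not needed. Recall from \cite{K} the zero-sum game $\widetilde\Gamma_3^2(G|s_0)$, in which a single opponent controls $P_1$ and $P_3$ and minimizes the payoff of $P_2$. In the rest of this section suicidal moves are allowed.

\begin{theorem}\label{thm:three}
For all large $n$ there are a graph $G$ with at most $n$ vertices and a three-player state $s_0$ with the following properties.
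\begin{enumerate}
\item $P_1$ captures in some NE of $\Gamma_3(G|s_0)$, and every such NE has capture time $\Omega(n^3)$.
\item Under optimal play of $\widetilde\Gamma_3^2(G|s_0)$, $P_1$ captures after $\Theta(n^3)$ turns.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the game constructed for Part 1 of Theorem \ref{thm:time}, with $N=3$. It has an SPE, and hence a NE, in which $P_1$ captures. For $N=3$, Lemma \ref{lem:no} assumes nothing about $P_1$ and $P_3$. So $\widehat\sigma^2$ guarantees that $P_2$ is not captured before time $3M=\Omega(n^3)$, and both lower bounds follow.

The strategies in the proof of Lemma \ref{lem:yes} capture $P_2$ within a bounded time, whatever he does. So the value of $\widetilde\Gamma_3^2(G|s_0)$ is $-\gamma^T$ for some finite $T$. This game has optimal positional strategies \cite[Lemma 5.1]{K}. Their play is finite, so it repeats no state, and $T\leq3n^3$.
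\end{proof}

With more players, threats which are not credible can speed up the capture considerably.

\begin{theorem}\label{thm:nash}
Fix $N\geq4$. The games constructed for Part 1 of Theorem \ref{thm:time}, in which $T_1(G|s_0)=\Theta(n^N)$, have a NE in which $P_1$ captures within $O(n^3)$ turns.
\end{theorem}

\begin{proof}
Let $P_4,\dots,P_N$ stand still. Let $P_1$ and $P_3$ play as in the proof of Lemma \ref{lem:yes}, but ignoring tokens $4,\dots,N$. Thus in Case 1a they advance until the first three tokens are all at $0$, and then they move to $\ast_1$ and $\ast_3$. In Case 1c, $P_3$ can still move to $\theta_3$, because either $m>3$ or he has the same color as $P_1$. He never enters $L_4$, so he never captures.

Whatever $P_2$ does, he is captured within $O(p_1p_2p_3)=O(n^3)$ turns. He survives longest by remaining in Case 1a for as long as possible, then passing through Cases 1b and 2a, and finally staying at $u_{N+1}$. We prescribe this best reply for him. In the resulting play no player can capture before the last turn, and no player enters the top.

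If the first player to deviate from this play is $P_i$ with $i\geq3$, and his move is not suicidal, then everybody switches to an SPE in which $P_i$ does not capture. Such an SPE exists by Lemma \ref{lem:quiet}. If the first player to deviate is $P_1$, then $P_2$ stays in place, and $P_3$ and $P_4$ move to the same top vertex. This ends the game before $P_1$ moves again. So no deviation is profitable.
\end{proof}

\section{Complexity}\label{sec:exp}

\begin{theorem}\label{thm:exp}
The following problem is EXPTIME-complete: given a graph $G$ and a state $s_0=(x^1,\dots,x^N,p)\in S$, decide whether $P_1$ captures in some SPE of $\Gamma_N(G|s_0)$ in deterministic strategies. It remains EXPTIME-hard for games which satisfy Part 1 of Theorem \ref{thm:sim}.
\end{theorem}

\begin{proof}
The input has length at least $\max(n,N)$, so the problem is in EXPTIME by Theorem \ref{thm:fix}. By Theorem \ref{thm:sim}, it suffices to show that it is EXPTIME-hard to decide whether a token game has $\tau(\Lambda)<\infty$.

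Every language in EXPTIME is accepted by an alternating one-tape Turing machine which uses polynomial space \cite{CKS}. We describe such a machine by \emph{rules} $(q,a,b,\delta,Q)$. A rule applies in state $q$ when the scanned symbol is $a$. It writes $b$ and moves the head by $\delta\in\{-1,0,1\}$. The existential player chooses an applicable rule, and the universal player then chooses the next state from the set $Q$. The input is accepted iff the existential player can force the use of a rule with $Q=\emptyset$.

Every alternating machine can be put in this form. An existential transition becomes a rule with $|Q|=1$, and an accepting state gets rules with $Q=\emptyset$. A universal branching becomes a rule which leaves the tape and the head unchanged, and whose set $Q$ contains one auxiliary state for each branch.

Fix the machine and an input. Let $1,\dots,\kappa$ be the available cells, let $w_1,\dots,w_\kappa$ be their initial contents, and let the machine start on cell $1$ in state $q_0$. Add a new state $q_\ast$ and the rule $\pi_0=(q_\ast,w_1,w_1,0,\{q_0\})$. We define a token game with $N=\kappa+3$ tokens.

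\begin{enumerate}
\item $L_1$ is the complete graph on the triples $x=(\varphi,j,\pi)$, where $\varphi\in\mathbb Z_3$ is the \emph{phase}, $\pi=(q,a,b,\delta,Q)$ is a rule, and both $j$ and $j+\delta$ are cells. The graph $L_3$ is a copy of $L_1$, and $R_3$ relates each vertex to its copy.

\item $L_2$ is the complete graph on the triples $(\varphi,j,q)$ consisting of a phase, a cell and a state. For $x$ as above, $(x,y)\in R_2$ iff $y=(\varphi,j,q)$. For the copy of $x$ in $L_3$, $(y,x)\in R$ iff $y=(\varphi+1,j+\delta,q')$ with $q'\in Q$.

\item For each cell $k$, the vertices of $L_{3+k}$ are the pairs $(x,\alpha)$, where $x\in L_1$ and $\alpha$ is a tape symbol. The relation $R_{3+k}$ relates $x$ to all pairs $(x,\alpha)$. Let $x$ have phase $\varphi$, and let $x'=(\varphi+1,j,(q,a,b,\delta,Q))$. We join $(x,\alpha)$ to $(x',\alpha')$ iff
\[
j\neq k\text{ and }\alpha'=\alpha,\qquad\text{or}\qquad j=k,\ \alpha=a\text{ and }\alpha'=b .
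\]
There are no other edges. Since $\varphi+2\neq\varphi$ in $\mathbb Z_3$, no pair of vertices is considered in both orders.

\item Tokens $1$ and $3$ start at $x_0=(0,1,\pi_0)$, token $2$ starts at $(0,1,q_\ast)$, and token $3+k$ starts at $(x_0,w_k)$. This configuration is consistent.
\end{enumerate}

At the start of a step, token $1$ records the last rule used and the cell where it was used, while token $3+k$ records the current content of cell $k$. By the definition of $R$, the Evader must choose a next state from the set $Q$ of that rule, and he loses iff $Q=\emptyset$. His token then records this state, the new head position and the next phase. By the definition of $R_2$, the Team must choose a rule for this state, at this cell and in this phase. Each token $3+k$ must follow into the next phase. This is possible iff the rule applies to the scanned symbol, and then the tape is updated correctly.

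So the Team can force a win iff the machine accepts. The token game can be constructed in polynomial time, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

In GCR every player has at most one pursuer, and a lone cop on a cop-win graph captures in linear time. Nevertheless, for every fixed $N\geq3$, the fastest SPE in which $P_1$ captures may last $\Theta(n^N)$ turns, which is the order of the number of states. When $N$ is part of the input, deciding whether such an SPE exists is EXPTIME-complete. Both lower bounds come from the ability of $P_2$ to provoke a capture far down the chain. We leave the following questions open.

\begin{enumerate}
\item Our graphs contain a refuge, so they are not cop-win. How large can a finite $T_1(G|s)$ be on cop-win graphs, or on trees?
\item For fixed $N\geq4$, how long can the fastest NE in which $P_1$ captures last? Theorem \ref{thm:nash} gives a cubic bound only for our examples.
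\item Our graphs grow with $N$. Is there a single graph on which the problem of Theorem \ref{thm:exp} is hard?
\item By Theorem \ref{thm:fix}, one can decide in exponential time whether $P_1$ captures in \emph{every} SPE, and whether every SPE ends in a capture. Are these problems also EXPTIME-hard?
\end{enumerate}

\end{document}
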